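# Exact criteria for exploiting equality constraints in linear causal models

Claude

*Autonomous unpublished manuscript*

## Abstract

Equality constraints, such as constant confounding over time or equal effects across subjects, can identify effects that a causal graph leaves undetermined. Zhang et al. (2021) gave a sufficient condition for combining two-term constraints at one node with a given set of instruments. For acyclic linear models, we construct one linear system per node that implies the equations of all such instrument sets, and we determine its rank exactly. For arbitrary linear constraints at that node, the answer is a necessary and sufficient graphical condition. For "local" constraints at many nodes at once, it is a formula computable in deterministic polynomial time. Both results concern unstandardized variables. The first also holds for standardized variables unless two parallel edges are both constrained, a case in which the earlier theorem can fail. The resulting algorithm extends the half-trek criterion. It is complete at a node when the rest of its district is solved and no constraint links its edges to unknown edges elsewhere. With arbitrary linear constraints it runs in randomized polynomial time, and derandomizing it would solve Edmonds' problem.

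## 1 Introduction

Many identification arguments assume that some structural parameters are equal. Difference-in-differences equates confounding in two periods, and studies of interference equate the effects of different subjects. Zhang et al. (2021) brought these arguments under one graphical criterion. Their Theorem 1 states that the equations of a *partial-instrumental set*, some known edges, and some two-term constraints form a full-rank system if each constraint can be matched to an unused edge.

That theorem leaves three gaps. It is only sufficient. It needs the instruments as input, although even verifying a generalized instrumental set is NP-hard (van der Zander and Liśkiewicz, 2016). Finally, it allows constraints at only one node. Constraints elsewhere can make the instruments degenerate, so the theorem cannot simply be applied at each node in turn.

We address these gaps for acyclic models with linear constraints on the edges.

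1. One explicit system at a node implies the equations of every partial-instrumental set (Lemma 3). For constraints at that node, with any number of terms, we characterize graphically which edges the system determines (Theorem 1).
2. For local constraints at many nodes, we compute the rank of the system in deterministic polynomial time (Theorem 2). Local constraints include ties among edges with a common head, ties among directed edges with a common tail, and equiconfounded groups.
3. The resulting algorithm combines constraints with half-trek and unconditioned auxiliary-variable equations (Theorem 3). Zhang et al. conjectured that combinations of this kind are possible. We also give two conditions under which the algorithm is complete, so that no other method can identify more (Theorem 4).

Theorem 2 needs unstandardized variables, and Theorem 1 needs an extra condition for standardized ones. Theorems 3 and 4 cover both scales and all linear constraints, with randomized rank tests. Proofs are in the supplementary material.

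## 2 Preliminaries

**Linear Structural Causal Models.** Let $G=(V,D,B)$ be an acyclic graph with $n$ nodes, directed edges $D$ and bidirected edges $B$. The model is $X=\Lambda^TX+\epsilon$, where $\epsilon$ is Gaussian with positive definite covariance $\Omega$. The vector $\theta$ collects the edge parameters $\lambda_{uv}$ and $\omega_{uv}$, and $d_v=\omega_{vv}$. Let $e_v$ be a unit vector, $\lambda_v$ the $v$th column of $\Lambda$, and $r_v=e_v-\lambda_v$ the $v$th column of $R=I-\Lambda$. With $\Sigma$ the covariance of $X$,
$$\epsilon_v=r_v^TX,\qquad \Omega=R^T\Sigma R. \tag{1}$$

**Causal Graph.** $Inc(y)$ is the set of edges with an arrowhead at $y$. A *sibling* of $y$ is a node $u$ with $u\leftrightarrow y$. Ancestor sets $an(v)$ include $v$, and $G_A$ is the subgraph induced by $A$. A *district* is a connected component of the bidirected edges. A *half-trek* from $u$ to $x$ has the form $u\to\cdots\to x$ or $u\leftrightarrow v\to\cdots\to x$. Its directed part may be a single node.

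**Partial-Instrumental Sets.** Let $E\subseteq Inc(y)$, and let $G'$ be $G$ without the directed edges of $E$. In Zhang et al. (2021), each instrument $z$ comes with a set $W$ of non-descendants of $y$ such that either

- (a) $W$ d-separates $z$ from $y$ in $G'$, or
- (b) $z\leftrightarrow y\in E$, $W$ contains no descendant of $z$, and $W$ d-separates $z$ from $y$ once $z\leftrightarrow y$ is also removed from $G'$.

Let $p^TX$ be the residual of $X_z$ regressed on $X_W$. Up to a nonzero factor, the instrument yields
$$p^T\Sigma e_y=\sum_{x\to y\in E}\lambda_{xy}\,p^T\Sigma e_x\quad(+\ \omega_{zy}\text{ in case (b)}). \tag{2}$$
Their definition has further path conditions, which we will not need.

**Tools.** We use four published results.

- **(T1)** The *augmented graph* of an ancestral set $A$ joins two nodes if both lie in $\Delta\cup pa(\Delta)$ for a district $\Delta$ of $G_A$. A set $W$ d-separates $z$ and $y$ if and only if it separates them in the augmented graph of $an(\{z,y\}\cup W)$ (Richardson, 2003).
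- **(T2)** In an acyclic network with independent indeterminate weights, a minor of the matrix of path sums is nonzero if and only if vertex-disjoint paths join its row nodes to its column nodes (Gessel and Viennot, 1985).
- **(T3)** Take two matroids on $E$ with rank functions $\rho_1,\rho_2$. Unions of an independent set from each form a matroid of rank $\min_{J\subseteq E}\{\rho_1(J)+\rho_2(J)+|E\setminus J|\}$. This rank is computable in polynomial time from independence tests (Schrijver, 2003, Chapter 42).
- **(T4)** For a rational matrix $H_0$, rational vectors $\beta_j,\gamma_j$ and independent indeterminates $x_j$,
$$\operatorname{rank}\Big(H_0+\sum_jx_j\beta_j\gamma_j^T\Big)=\min_J\operatorname{rank}\begin{pmatrix}H_0&[\beta_j]_{j\in J}\\ [\gamma_j]_{j\notin J}^T&0\end{pmatrix}. \tag{3}$$
This rank is computable in deterministic polynomial time (Lovász, 1989; Murota, 2000; Ivanyos et al., 2010; Soma, 2014).

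## 3 Motivating Examples and Related Work

### 3.1 Instruments Downstream of the Outcome

Consider the graph with edges
$$x_1\to y,\quad x_2\to y,\quad z\to y,\quad y\to w,\qquad x_i\leftrightarrow y,\quad x_i\leftrightarrow w\quad(i=1,2).$$
Without constraints, none of the four edges between $x_1,x_2$ and $y$ is identifiable. Under $\lambda_{x_1y}=\lambda_{x_2y}$ all four are, yet partial-instrumental sets determine none of them. If we further assume $\omega_{x_1w}=-\omega_{x_2w}$, all four become unidentifiable again. An added constraint can therefore destroy generic identification. Section 7.1 proves these claims.

### 3.2 The Scale of the Variables

Zhang et al. standardize all variables. In the presence of constraints this changes the problem. Take $x\to y$, $x\leftrightarrow y$ and the constraint $\lambda_{xy}+\omega_{xy}=0$. The set $\{x\}$ is a partial-instrumental set on $\{\lambda_{xy}\}$, and the constraint can be matched to $\omega_{xy}$. Their Theorem 1 thus asserts a system of rank two.

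For standardized variables, however, every pair $(\lambda_{xy},\omega_{xy})=(t,-t)$, with $d_y=1+t^2$, gives $\Sigma=I$. So the theorem fails at this constant. For unstandardized variables, $\sigma_{xy}=(\sigma_{xx}-1)\lambda_{xy}$, and the effect is generically identified.

### 3.3 Earlier Approaches

Numerical rank conditions with linear restrictions, and the use of residuals as instruments, are classical (Fisher, 1966; Hausman and Taylor, 1983). Equiconfounding is studied by Chalak (2013) and, through edge colorings, by Rittmaier (2022). Boege et al. (2024) study equal coefficients in DAGs without confounding.

Efficient graphical methods treat unknown edges as unconstrained. They include instrumental sets (Brito and Pearl, 2002), the half-trek criterion (Foygel et al., 2012), determinantal instruments (Weihs et al., 2018) and auxiliary cutsets (Kumor et al., 2020). Chen et al. (2016) and Ding and Zhang (2026) also exploit known coefficients. General algebraic methods use polynomial space (Dörfler et al., 2024), or quasi-polynomial time for formulas of bounded degree (Hollering et al., 2026).

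We borrow several ideas. Districts of ancestral subgraphs are used by Tian (2005) and Drton and Weihs (2016), and node-by-node inversion by Drton et al. (2011). Cleaning instruments with partly identified effects follows Chen et al. (2016) and Kumor et al. (2020). Treating exact and generic coefficients together through matroids follows Murota (2000). The main new step is Lemma 4, which removes the obstacle that the symmetry of $\Omega$ poses to this approach.

## 4 Problem Setup

Let $C$ be a consistent system of linear equations in $\theta$ with rational coefficients. Let $\Theta$ be its solution set and $\Theta_0$ the solution space of the homogeneous system. The values of a set $K_0$ of edges may also be supplied.

On the *raw scale*, $\theta\in\Theta$ and the variances $d$ are free, subject to $\Omega\succ0$. On the *standardized scale* we also require $\operatorname{diag}\Sigma=1$, which makes $d$ a polynomial function of $\theta$. We assume that the model is nonempty. On either scale the parameter set is open in an affine space, and *generic* means outside a proper algebraic subset of that space.

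**Definition 1** ($C$-identifiability). *Two parameter points are* equivalent *if they have the same $\Sigma$ and agree on $K_0$. An edge is $C$-identifiable if, for a generic point, all equivalent points agree on it.*

**Definition 2** (Local Constraints). *A vector in $\mathbb R^{D\cup B}$ is* simple *if it is*

1. *supported on $Inc(v)$ for some node $v$; or*
2. *supported on $D$ and of rank one as a $V\times V$ matrix; or*
3. *supported on $B$ and equal, off the diagonal, to a symmetric rank-one matrix.*

*$C$ is* local *if $\Theta_0$ is spanned by simple rational vectors. These vectors and their rank-one matrices are part of the input.*

Any system within a single $Inc(y)$ is local. Two-term constraints split the edges into classes of proportional edges. They are local if each class has arrowheads at a common node, or consists of directed edges with a common tail, or consists of equal bidirected edges forming a clique.

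## 5 Collecting Graph-Induced Linear Constraints

Instead of searching for instruments, we record how well each error term can be reconstructed from the data.

**Definition 3** (Residual Family). *A residual family consists of sets $S(v)$, and of vectors $q_v$ that are rational functions of $\Sigma$ and $\theta_{K_0}$, such that:*

1. *$v\in S(v)\subseteq an(v)$, and $u\in S(v)$ implies $S(u)\subseteq S(v)$;*
2. *for a generic point and every equivalent point $\theta'$,*
$$q_v\in r'_v+\operatorname{span}\{r'_u:u\in S(v)\setminus\{v\}\}.$$

Thus $q_v^TX$ is $\epsilon_v$ contaminated only by errors in $S(v)$. We call $v$ *solved* if $S(v)=\{v\}$.

**Lemma 1.** *Let $S(v)$ be the district of $v$ in $G_{an(v)}$, and let $q_v^TX$ be the residual of $X_v$ regressed on its proper ancestors. This is a residual family.*

Fix a residual family, a node $y$, and a set $K\supseteq K_0$ of $C$-identifiable edges. Put
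$$U=\{u\ne y:\ S(u)\setminus\{u\}\text{ contains neither }y\text{ nor a sibling of }y\}.$$
The *system at $y$* is the following linear system in the unknown $\theta'$, where $\omega'_{uy}=0$ for non-siblings:
$$\theta'\in\Theta,\qquad\theta'_K=\theta_K,\qquad q_u^T\Sigma(e_y-\lambda'_y)=\omega'_{uy}\quad(u\in U). \tag{4}$$

Let $L=\{\delta\in\Theta_0:\delta_K=0\}$. For $\delta\in L$, let $\delta^\lambda,\delta^\omega\in\mathbb R^V$ list its coordinates on the directed and the bidirected edges of $Inc(y)$. Both are indexed by the other endpoint and padded with zeros.

**Lemma 2.** *Every equivalent point solves (4). The solution set of (4) is $\theta+N$, where*
$$N=\{\delta\in L:\ (\Omega R^{-1}\delta^\lambda)_u+\delta^\omega_u=0\text{ for all }u\in U\}. \tag{5}$$

The system therefore *determines* an edge exactly when that coordinate vanishes on $N$.

**Lemma 3.** *Suppose the sets $S(v)$ are contained in those of Lemma 1. Then every equation (2), for any $E$, $z$ and $W$, is a linear combination of the equations in (4) indexed by non-descendants $u$ of $y$.*

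So one system is at least as informative as all partial-instrumental sets taken together.

## 6 Incorporating External Equality Constraints

We begin with constraints at $y$ only.

**Definition 4** (Linked Set). *A set $F\subseteq Inc(y)$ is* linked *if every $u\leftrightarrow y\in F$ has $u\in U$, and there are half-treks to the tails of the directed edges of $F$ such that:*

1. *they start at distinct nodes of $U$, none of which has its edge $u\leftrightarrow y$ in $F$;*
2. *their directed parts are pairwise disjoint.*

Let $\kappa(J)$ be the largest size of a linked subset of $J$. It is the value of a maximum flow.

**Theorem 1.** *Let $C$ involve only edges of $E=Inc(y)$. Let $\Gamma$ be its coefficient matrix, with a unit row added for each edge of $K\cap E$. On the raw scale, the generic rank of (4) in the unknowns $E$ is*
$$\max_{F,F'}\big(|F|+|F'|\big)=\min_{J\subseteq E}\big\{\kappa(J)+\operatorname{rank}\Gamma_J+|E\setminus J|\big\}.$$
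*Here $F,F'\subseteq E$ are disjoint, $F$ is linked, and the columns $F'$ of $\Gamma$ are independent. An edge of $E$ is determined if and only if it lies in $F\cup F'$ for every maximizing pair. In particular, all of $E$ is determined if and only if the columns of $\Gamma$ outside some linked set are independent. These conditions can be tested in deterministic polynomial time.*

*The same holds on the standardized scale if no node $x$ has both $x\to y$ and $x\leftrightarrow y$ among the edges outside $K$ that occur in $C$.*

The linked set takes the place of the instrumental set, and independence of columns takes the place of the matching. When the system falls short, a minimizing $J$ shows where. Section 3.2 shows that the last hypothesis cannot be dropped.

With constraints at other nodes, the coefficients in (5) are no longer generic for the graph. Let the columns of $P$ and $Q$ be the vectors $\delta^\lambda$ and $\delta^\omega_U$ for a basis of $L$, and put
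$$H=\begin{pmatrix}R&-P\\ \Omega_{U,V}&Q\end{pmatrix}.$$
The kernel of $H$ consists of the pairs $(a,\delta)$ with $\delta\in N$, written in that basis, and $a=R^{-1}\delta^\lambda$. A coordinate of $a$ or $\delta$ vanishes on this kernel exactly when appending the corresponding constant row leaves the rank unchanged.

Suppose $C$ is local, and write $\theta=\theta^0+\sum_jt_jg_j$ with simple $g_j$. Each variance contributes a matrix of rank at most one to $H$. So does each $g_j$ of type 2, and each $g_j$ of type 3 after a shift of the variances. A vector of type 1 at $v$ contributes one term in column $v$ and, if $v\in U$, a second term in row $v$ of $\Omega_{U,V}$. The *untied* matrix $\tilde H$ gives these two terms independent variables. It has the form $H_0+\sum_jx_j\beta_j\gamma_j^T$.

**Theorem 2.** *On the raw scale, let $C$ be local. The generic rank of $H$ equals the rank of $\tilde H$. It is therefore given by (3) and is computable in deterministic polynomial time. The same holds after constant rational rows are appended.*

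The reason is that the row and the column of $v$ cross at the free variance $d_v$, and this prevents cancellation between them.

These rank tests drive the following procedure.

**Algorithm 1.** Start with $K=K_0$ and the sets of Lemma 1. Repeat the following for every $y$ until nothing changes.

1. Form $U$ and $N$.
2. Add to $K$ every edge whose coordinate generically vanishes on $N$.
3. Let $Z$ be the set of nodes $u$ for which $(R^{-1}\delta^\lambda)_u$ does not generically vanish on $N$. Put $T=\bigcup_{u\in Z}S(u)$, and replace $S(y)$ by $\{y\}\cup(S(y)\cap T)$.

To compare it with other methods, consider an auxiliary variable $z^*=X_z-\sum_{x\in\Pi}\lambda_{xz}X_x$, where $\Pi$ is a set of parents of $z$ with known edges to $z$. Let $A_z$ be the set of ancestors of the remaining parents. If $A_z\cup\{z\}$ contains neither $y$ nor a sibling of $y$, we call $\operatorname{Cov}(z^*,\epsilon_y)=0$ an *auxiliary equation* at $y$.

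**Theorem 3.** *On either scale and for every linear $C$:*

1. *Every edge returned by Algorithm 1 is $C$-identifiable by a rational formula.*
2. *The algorithm returns every edge that can be generically determined by repeatedly solving, at one node at a time, systems made of $C$, known edges, equations (2) and auxiliary equations. For empty $C$, this includes all edges identified by the half-trek criterion.*
3. *The algorithm runs in randomized polynomial time. On the raw scale with local $C$, it runs in deterministic polynomial time.*

The next theorem compares the algorithm with identifiability itself.

**Theorem 4.** *On either scale and for every linear $C$:*

1. *Suppose that, at some stage of the algorithm,*
   - *(i) every node outside $U\cup\{y\}$ is joined to $y$ by a bidirected edge that is not in $K$ and occurs in no constraint, and*
   - *(ii) every constraint involving an edge of $Inc(y)$ involves only edges of $Inc(y)\cup K$.*

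   *Let $E_y$ consist of the directed edges into $y$ and the edges $u\leftrightarrow y$ with $u\in U$. For a generic point, the values taken on $E_y$ by equivalent points are exactly those taken by $\theta+N$. Hence an edge of $E_y$ is $C$-identifiable if and only if (4) determines it.*

2. *Suppose that, for some topological order and every initial segment $A$, all edges of $G_A$ are identifiable from $\Sigma_{AA}$, the supplied edges of $G_A$, and the projection of $\Theta$ onto the edges of $G_A$. Then the algorithm returns all edges of $G$.*

Condition (i) holds whenever the other nodes in the district of $y$ are solved, since then $U=V\setminus\{y\}$. Nothing is assumed about the identifiability of other districts.

Locality cannot be dropped from the deterministic guarantee without a breakthrough. *Edmonds' problem* asks whether a square matrix of rational linear forms has a nonzero determinant. A deterministic polynomial-time algorithm for it would imply new circuit lower bounds (Kabanets and Impagliazzo, 2004).

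**Proposition 1.** *Edmonds' problem reduces in polynomial time to deciding whether all directed edges into a node $y$ are $C$-identifiable. This holds on the raw scale, with two-term constraints only, and with conditions (i) and (ii) satisfied from the start.*

## 7 Case Studies

### 7.1 Instruments Downstream of the Outcome

Return to Section 3.1, on the raw scale. The nodes $x_1,x_2,z$ are solved initially. At $w$, the equation for $z$ determines $\lambda_{yw}$, so $w$ becomes solved. At $y$ we then have $U=V\setminus\{y\}$, and (5) reads
$$\delta^\lambda_z=0,\qquad d_{x_i}\delta^\lambda_{x_i}+\delta^\omega_{x_i}=0\quad(i=1,2),\qquad \omega_{x_1w}\delta^\lambda_{x_1}+\omega_{x_2w}\delta^\lambda_{x_2}=0.$$
Without constraints there is a solution that is nonzero on all four edges. The constraint $\delta^\lambda_{x_1}=\delta^\lambda_{x_2}$ removes it, unless $\omega_{x_1w}=-\omega_{x_2w}$. Theorem 4 turns these observations into the claimed identifiability statements.

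By Lemma 3, partial-instrumental sets never use the last equation, because $w$ is a descendant of $y$. They leave the direction $\delta^\lambda_{x_1}=\delta^\lambda_{x_2}=1$, $\delta^\omega_{x_i}=-d_{x_i}$ undetermined.

### 7.2 Interference

Let two incentives $z,t$ affect three treatments $x_1,x_2,x_3$. Each treatment affects $y$ and is confounded with it, and $\lambda_{x_1y}=\lambda_{x_2y}$. By Theorem 4, the three effects are all identifiable exactly when
$$\begin{pmatrix}\lambda_{zx_1}&\lambda_{zx_2}&\lambda_{zx_3}\\ \lambda_{tx_1}&\lambda_{tx_2}&\lambda_{tx_3}\\1&-1&0\end{pmatrix}$$
is generically invertible. It is invertible if we only add that each incentive acts equally on $x_1$ and $x_2$. It is singular if the two incentives act equally on each subject. Both sets of constraints are local, and Theorem 2 distinguishes them. The matching condition at $y$ holds in both cases.

### 7.3 Benchmarking in Sensitivity Analysis

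Take standardized variables with $z\to x$, $z\to y$, $x\to y$ and $x\leftrightarrow y$. Fix the identified value $\lambda_{zx}=b$ and impose $\omega_{xy}=kb\lambda_{zy}$. Eliminating the other coordinates from (5) leaves $(1-(k+1)b^2)\delta^\lambda_x=0$. By Theorem 4, $\lambda_{xy}$ is identifiable if and only if $(k+1)b^2\ne1$. The pole in the formula of Zhang et al. is thus a true failure of identification.

## 8 Conclusion

We replaced a sufficient matching condition by exact rank criteria that need no search for instruments and allow constraints throughout the graph. We do not claim completeness beyond Theorem 4, or that Algorithm 1 subsumes determinantal or auxiliary-cutset methods. Solving several nodes jointly, and handling nonlinear constraints or constraints on error variances, are natural next steps.

## Supplementary Material: Proofs

Call $T\subseteq V$ *closed* if $S(u)\subseteq T$ for all $u\in T$. Ancestral sets are closed. So is $S(v)\setminus\{v\}$, by acyclicity. On a closed set, the vectors $q_u$ arise from the $r'_u$ by a unitriangular transformation. Hence, at every equivalent point,
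$$\operatorname{span}\{q_u:u\in T\}=\operatorname{span}\{r'_u:u\in T\}. \tag{6}$$

### A.1 Proof of Lemma 1

At any parameter point, the variables and the errors indexed by $an(v)\setminus\{v\}$ span the same space, and this space contains $X_v-\epsilon_v$. So $q_v^TX$ is the residual of $\epsilon_v$ regressed on those errors. The error covariance on $an(v)$ is block diagonal by districts, so only errors in $S(v)$ receive nonzero coefficients. The vector $q_v$ depends only on $\Sigma$.

If $u\in S(v)$, then $S(u)$ is a subset of $an(v)$ that contains $u$ and is connected by bidirected edges. Thus $S(u)\subseteq S(v)$. ∎

### A.2 Proof of Lemma 2

Let $u\in U$. Each $w\in S(u)\setminus\{u\}$ lies in $U$ and is not a sibling of $y$. At an equivalent point, (1) gives $r_w'^T\Sigma r'_y=0$ for these $w$, and $r_u'^T\Sigma r'_y=\omega'_{uy}$. Hence (4) holds.

The homogeneous equations are $q_u^T\Sigma\delta^\lambda+\delta^\omega_u=0$ for $u\in U$. Since $\delta^\omega_w=0$ for the nodes $w$ above, they arise from the equations $r_u^T\Sigma\delta^\lambda+\delta^\omega_u=0$ by a unitriangular transformation. Finally, $R^T\Sigma=\Omega R^{-1}$. ∎

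### A.3 Proof of Lemma 3

Let $G'$ be the graph in which the d-separation holds, so that $z\leftrightarrow y$ is removed in case (b). The node $z$ is not a descendant of $y$, since a directed path from $y$ to $z$ would be open. Let $A$ be the set of ancestors of $\{z,y\}\cup W$ in $G'$, excluding $y$. It is ancestral in $G$ and contains no descendant of $y$.

In the augmented graph of $A\cup\{y\}$ in $G'$, let $Y$ be the component of $z$ after $W$ is deleted. By (T1), $y$ is neither in $Y$ nor adjacent to a node of $Y$.

The matrix $\Sigma_{AA}^{-1}=R_{AA}\Omega_{AA}^{-1}R_{AA}^T$ vanishes at nonadjacent pairs. So $X_Y$ is independent of $X_{A\setminus(Y\cup W)}$ given $X_W$, and $h=\Sigma_{AA}p$ is supported on $Y$. A parent $x$ with $x\to y\notin E$ lies in $A$ and is adjacent to $y$, so $h_x=0$. The sum in (2) may therefore be extended to all parents of $y$.

Write $p=\sum_{u\in A}c_ur_u$. Then
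$$c=R_{AA}^{-1}p=\Omega_{AA}^{-1}R_{AA}^Th.$$
Thus $c_u\ne0$ only if the district $\Delta$ of $u$ in $G_A$ has $\Delta\cup pa(\Delta)$ meeting $Y$. Such a district contains no sibling of $y$ in $G'$, because otherwise $y$ would be adjacent to a node of $Y$. Also $S(u)\subseteq\Delta$.

Let $T=\{u\in A:S(u)\text{ contains no sibling of }y\text{ in }G\}$. This is a closed subset of $U$ consisting of non-siblings. In case (a), $c$ is supported on $T$, so $p\in\operatorname{span}\{q_u:u\in T\}$ by (6).

In case (b), $z$ has no proper descendant in $A$. Such a descendant cannot be an ancestor of $W$ or $z$, so it would give a directed path from $z$ to $y$ in $G'$ that avoids $W$. It follows that $c_z=p_z=1$, and that $z\notin S(u)$ for $u\in A\setminus\{z\}$. Hence $S(z)\setminus\{z\}$ and the rest of the support of $c$ lie in $T$. So $z\in U$ and $p\in q_z+\operatorname{span}\{q_u:u\in T\}$.

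In both cases, the corresponding combination of the equations in (4) is (2). ∎

### A.4 Proof of Theorem 2

We prove Theorem 2 first, since its key lemma is also needed for Theorem 1.

**Lemma 4** (Untying). *Let $M_0$ be a matrix over a field $\mathbb F$. Let $b(t)$ and $c(s)$ be vectors of linear forms over $\mathbb F$ in indeterminates $t=(t_1,\dots,t_k)$ and $s=(s_1,\dots,s_k)$, and let $d$ be a further indeterminate. The rank of*
$$M_0+d\,e_ie_j^T+b(t)e_j^T+e_ic(s)^T$$
*does not change under the substitution $s=t$.*

*Proof.* A substitution cannot raise the rank, so it suffices to show that every nonzero minor stays nonzero. A minor that omits row $i$ does not involve $s$, and one that omits column $j$ does not involve $t$. In these cases the substitution only renames variables.

Any other minor equals, up to sign,
$$(d+\alpha(s,t))\det M_1-\bar c(s)^T\operatorname{adj}(M_1)\,\bar b(t).$$
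Here $M_1$ is the submatrix left after deleting row $i$ and column $j$, and its entries lie in $\mathbb F$. The functions $\alpha,\bar b,\bar c$ are affine.

If $\det M_1\ne0$, the coefficient of $d$ survives the substitution. If $\det M_1=0$, then $\operatorname{adj}(M_1)$ has rank at most one. The minor is then a product $f(s)g(t)$ of two nonzero polynomials, and $f(t)g(t)\ne0$. ∎

The variables $(t,d)$ parametrize all of $\Theta\times\mathbb R^V$, in which the model is a nonempty open set. So the generic rank of $H$ is its rank over $\mathbb Q(t,d)$.

For each $g_j$ of type 3, add $t_j$ times the diagonal of its rank-one matrix to $d$. This is an invertible change of variables, after which $t_j$ has a coefficient matrix of rank at most one. For $u\in U$, the variable $d_u$ still occurs only in entry $(u,u)$ of the block $\Omega_{U,V}$.

Now take the nodes $v\in U$ one at a time. Apply Lemma 4 to $d_v$ and the variables of the type 1 vectors at $v$, with $\mathbb F$ generated over $\mathbb Q$ by all other current variables. Each application preserves the rank, and the final matrix is $\tilde H$. Appended rows belong to $M_0$ and do not affect the argument. The theorem follows from (T4). ∎

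### A.5 Proof of Theorem 1

Let $M$ be the coefficient matrix of the equations in (5), with rows $U$ and columns $E$. The column of $x\to y$ is $(\Omega R^{-1})_{U,x}$. The column of $u\leftrightarrow y$ is $e_u$ if $u\in U$, and zero otherwise. No entry depends on an edge of $Inc(y)$, so $M$ is as generic as in the unconstrained model. We must determine the column matroid of $\binom M\Gamma$.

*Raw scale.* Let $\tilde M$ be obtained from $M$ by making all nonzero entries of $\Omega_{U,V}$ independent. Fix a set of columns, and build $H$ from the subspace of $\ker\Gamma$ supported on that set. Apply the argument of A.4 to the unconstrained model, with single edges as the simple vectors. It shows that these columns have the same rank in $\binom M\Gamma$ and in $\binom{\tilde M}\Gamma$.

Form a network on $V$ and new sources $u'$, one for each $u\in U$. It has the arcs of $D$, and an arc $u'\to v$ whenever $v=u$ or $v\leftrightarrow u$. The weights are the entries of $\Lambda$ and of the untied $\Omega_{U,V}$. Give $x\to y$ the terminal $x$, and give $u\leftrightarrow y$ the terminal $u'$ when $u\in U$. Apart from its zero columns, $\tilde M$ is the matrix of path sums from sources to terminals. By (T2), a set of its columns is independent exactly when it is linked. Linkedness is a vertex-disjoint paths problem, so it is decided by a maximum flow.

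Take new indeterminates $s_f$ for $f\in E$. Assign potential $s_f$ to the terminal of $f$, and potential $1$ to all other nodes. Multiply each arc weight by the potential of its head divided by that of its tail. This invertible change of weights turns $\tilde M$ into $\tilde M\operatorname{diag}(s)$, up to nonzero row factors. We may therefore replace $\tilde M$ by $\tilde M\operatorname{diag}(s)$.

The Laplace expansion of a minor of the stacked matrix now has the form
$$\sum_{F,F'}\pm\Big(\prod_{f\in F}s_f\Big)\det\tilde M_{I,F}\,\det\Gamma_{I',F'}, \tag{7}$$
where $(F,F')$ ranges over partitions of its column set. Distinct terms have distinct monomials in $s$, so they cannot cancel. Thus a set of columns is independent exactly when it splits into a linked set and a set independent in $\Gamma$.

The rank formula and the running time follow from (T3). A coordinate vanishes on the kernel exactly when its column belongs to every column basis, which gives the criterion for single edges.

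*Standardized scale.* The entries of $M$ involve $d_u$ only for proper ancestors $u$ of $y$. So they are polynomials in the edges outside $Inc(y)$, and these edges range over an open set. Every unconstrained raw point can be standardized by rescaling the variables, which multiplies rows and columns of $M$ by nonzero factors. Hence the same minors of $M$ are nonzero on both scales.

An edge of $K\cap E$ has a unit row in $\Gamma$. It lies in every basis of the stacked matrix and of the union matroid, so we may delete its row and column.

Now expand a minor of $\binom M\Gamma$ as in (7), with $M$ in place of $\tilde M$ and without the $s_f$. Changing the signs of variables $X_v$, $v\ne y$, preserves standardization. It multiplies a term by a factor common to all terms, times the product of the signs at the other endpoints of the edges of $F'$.

In a nonzero term, every edge of $F'$ occurs in $C$. By hypothesis, such edges have distinct other endpoints. Distinct nonzero terms therefore transform by distinct characters of the sign group, and so they are linearly independent. Again nothing cancels, and the column matroid is the same. ∎

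### A.6 Proof of Theorem 3

*Part 1.* We show that the sets $S(v)$ always belong to a residual family and that the edges of $K$ always have rational formulas. Lemma 1 starts the induction. Take a generic point, at which all the finitely many ranks involved have their generic values. Step 2 is sound by Lemma 2, and solving (4) gives the formulas.

For Step 3, choose a solution $\hat\theta$ of (4) by Gaussian elimination, and put $\hat q=e_y-\hat\lambda_y$. For an equivalent point $\theta'$, we have $\delta=\theta'-\hat\theta\in N$, and
$$\hat q-r'_y=\delta^\lambda\in\operatorname{span}\{r_u:u\in Z\}\subseteq\operatorname{span}\{r_u:u\in T\}.$$
The set $T$ is closed and consists of proper ancestors of $y$. Put $T_0=S(y)\setminus\{y\}$, and write $\langle T\rangle$ for the span in (6). Then
$$(\hat q+\langle T\rangle)\cap(q_y+\langle T_0\rangle)=r'_y+\langle T\cap T_0\rangle,$$
because the vectors $r'_u$ are linearly independent. The left side is computable from the data, and we take the new $q_y$ from it. Since $T\cap T_0$ is closed and $S(y)$ only shrinks, Definition 3 continues to hold.

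*Part 2.* Consider the final state. By Lemma 3, the system at $y$ implies every equation (2).

Next take an auxiliary equation whose known edges lie in $K$. In the step at $z$, the vectors $\delta^\lambda$ are supported on the parents outside $\Pi$. So $Z\subseteq A_z$, and hence $S(z)\setminus\{z\}\subseteq A_z$. The set $A_z\cup\{z\}$ is thus closed. It lies in the set $U$ of $y$ and contains no sibling of $y$. The coefficient vector of $z^*$ lies in $\langle A_z\cup\{z\}\rangle$, so the auxiliary equation is a combination of equations in (4).

It follows that any system of the stated kind whose known edges lie in $K$ is implied by (4). The edges it determines therefore lie in $K$. Induction on the number of systems solved proves the claim.

The half-trek method uses only auxiliary equations. It takes $\Pi=\emptyset$ for witnesses that are not half-trek reachable from $y$, and $\Pi=pa(z)$ for the others (Foygel et al., 2012, proof of Theorem 1).

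*Part 3.* Each change enlarges $K$ or shrinks some $S(y)$, so there are $O(n^2)$ passes. Each pass needs polynomially many ranks of $H$, with at most one row appended. For local $C$ on the raw scale, Theorem 2 computes them.

In general, the minors are polynomials of polynomially bounded degree on the affine parameter space. On the standardized scale, $d$ solves the unitriangular linear system $\operatorname{diag}(R^{-T}\Omega R^{-1})=1$, and induction along a topological order shows that it has degree at most $2n$ in $\theta$. By the Schwartz–Zippel lemma, evaluation at random points of polynomial bit length gives all the ranks with exponentially small error probability. ∎

### A.7 Proof of Theorem 4

*Part 1.* Lemma 2 gives one inclusion. For the other, take $\delta\in N$ and define $\delta^*$ as follows. It agrees with $\delta$ on $E_y$. It equals $-(\Omega R^{-1}\delta^\lambda)_u$ on $u\leftrightarrow y$ for each $u\notin U\cup\{y\}$; these edges exist by (i). It is zero elsewhere.

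By (i) and (ii), a constraint that involves $Inc(y)$ involves only edges of $E_y\cup K$, on which $\delta^*$ and $\delta$ agree. Any other constraint involves only edges on which $\delta^*$ is zero. Hence $\delta^*\in L$.

Replace $\lambda_y$ by $\lambda_y+\delta^\lambda$ to obtain $R'$, and set $\Omega'=R'^T\Sigma R'$. This matrix is positive definite and agrees with $\Omega$ outside row and column $y$. For $u\ne y$,
$$\omega'_{uy}=\omega_{uy}-(\Omega R^{-1}\delta^\lambda)_u.$$
By (5) and the definition of $\delta^*$, the matrix $\Omega'$ respects the graph, and the new edge vector is $\theta+\delta^*$. The new point has the same $\Sigma$ and the same values on $K$. It is therefore an equivalent point of the model, on either scale.

*Part 2.* Consider the final state. Suppose inductively that all edges of $G_A$ lie in $K$ for an initial segment $A$, and let $y$ be the next node. By Step 3 every node of $A$ is solved, so $A\subseteq U$.

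Take $\delta\in N$ at a generic point and restrict it to the edges of $G_{A\cup\{y\}}$. The restriction lies in the projection of $\Theta_0$. It vanishes on $G_A$ and on the supplied edges, and it satisfies (5) for every $u\in A$. These equations have the same coefficients in the submodel. The construction of Part 1 therefore turns the restriction into an equivalent point of the submodel on $A\cup\{y\}$.

A generic point of $\Theta$ projects to a generic point of the submodel, which is identifiable. So the restriction is zero, and all edges of $G_{A\cup\{y\}}$ lie in $K$. ∎

### A.8 Proof of Proposition 1

Decompose the coefficient matrices of the given instance into rank-one terms. The instance then has the form $\beta\,\Xi\,\gamma^T$, where $\beta,\gamma$ are rational matrices and $\Xi$ is diagonal with possibly repeated variables. With a new variable $\xi_0$, put
$$M=\begin{pmatrix}0&\xi_0\beta\\-\Xi\gamma^T&\xi_0I\end{pmatrix}.$$
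By the Schur complement formula, $\det M$ is a power of $\xi_0$ times the given determinant. Each entry of $M$ is a rational multiple of a single variable.

Build a graph with $z_i\to x_j$ for each nonzero $M_{ij}$, and with $x_j\to y$ and $x_j\leftrightarrow y$ for every $j$. Use two-term constraints to tie the edges that carry the same variable, so that the matrix $(\lambda_{z_ix_j})$ ranges over the values of $M$.

Every node other than $y$ is solved initially, and no constraint involves $Inc(y)$. So (i) and (ii) hold. In (5), the equations for the $x_j$ only fix $\delta^\omega$, and those for the $z_i$ say that $M\delta^\lambda=0$. By Theorem 4, all directed edges into $y$ are $C$-identifiable if and only if $\det M$ is a nonzero polynomial. ∎
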